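# Freezing time of a Hopfield network with plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the last neuron flips in a Hopfield network with online Hebbian plasticity. We consider $N$ binary neurons updated in parallel, $\alpha N$ random binary patterns, a randomly corrupted cue, and a self-coupling that offsets the one-step lag of the plastic synapses. We assume a freezing condition that involves only finitely many steps of the dynamical mean-field theory (DMFT). We verify it at every load for sufficiently strong plasticity, and in two further regimes that allow weak plasticity. Under this condition we prove that, with high probability, the last flip occurs at time $\log^*N+O(1)$, where $\log^*$ is the iterated logarithm, and that the DMFT is accurate at all times simultaneously. The mean-field flip probability obeys $\ln(1/\epsilon_{t+1})\sim[K_A(t)-K_A(t-1)]^2/(8\alpha\epsilon_t)$, where $K_A(t)$ is the integrated plastic feedback. The end of retrieval is thus controlled by the small residual growth of this feedback.

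## I. Introduction

An associative memory completes a retrieval when its neurons stop changing [1]. With fixed synapses, the time required is well understood at low load. Komlós and Paturi proved convergence in $O(\ln\ln N)$ parallel steps for fewer than $N/(4\ln N)$ patterns [2]. For a small extensive load they showed that the state approaches the memory, which does not determine when it stops. Mean-field calculations cover a fixed number of steps [3], and approximate macroscopic equations suggest a convergence time of order $\ln N$ [4].

Another line of work lets the synapses evolve together with the neurons [5,6]. Del Gaudio, Ghimenti, and Ganguli found that Hebbian plasticity can trap a transient retrieval above capacity [7]. Hara and Kabashima derived a discrete-time DMFT for this setting and identified a trade-off between stabilizing the memory and imprinting the cue [8]. They describe the converged state through the integrated plastic feedback $K_A(t)$, whose limit acts as a static self-coupling. They also report that the noise covariance becomes nearly singular at late times.

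These studies leave open when the network stops, and whether the long-time limit of the DMFT describes where it stops. The answers depend on how $K_A(t)$ approaches its limit. At each step, plasticity adds a small positive amount to the stability of every neuron. If a fraction $\epsilon_t$ of the neurons has just flipped, the crosstalk changes by a Gaussian amount of variance about $4\alpha\epsilon_t$. Once this change is smaller than the plastic gain, the next flip fraction is exponentially small in $1/\epsilon_t$. Iterating produces a tower of exponentials.

We prove this picture for binary neurons with a self-coupling at least as large as the learning rate, under a finite-time freezing condition. Theorem 1 verifies the condition in three regimes, two of which allow any load. Theorem 2 gives the relaxation law with its exact constant. Theorem 3 determines the freezing time up to an additive constant and proves that the DMFT holds uniformly in time. To our knowledge, no sharp convergence time was previously proved for a Hopfield-type network at extensive load.

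The closest rigorous mean-field results treat Ising dynamics with Gaussian couplings for a fixed number of steps [9], or smooth iterations with an error exponent that deteriorates at each step [10]. We need a fixed exponent for a discontinuous update and binary patterns. We obtain it by combining Gaussian conditioning [11,12] with a Lindeberg comparison of likelihoods, an idea used for Langevin dynamics in Ref. [13]. Our contraction estimate is in the spirit of Ref. [2], and our energy estimate adapts the Lyapunov function of Refs. [5,7]. Growing self-feedback is also a known heuristic for forcing message passing to converge [14].

Section II defines the model, and Sec. III develops the DMFT. Section IV states and proves the results, which Sec. V discusses. Two longer proofs are placed in the appendices.

## II. Model Setup

We store $P=\lfloor\alpha N\rfloor$ independent uniform patterns $\xi^\mu\in\{\pm1\}^N$, with $\alpha>0$. The state $s^t\in\{\pm1\}^N$ evolves by
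$$s^{t+1}=\operatorname{sign}h^t,\qquad h^t=(J+A^t+\vartheta I)s^t,\tag{1}$$
and a neuron with zero field keeps its state. The matrices $J$ and $A^t$ have zero diagonal, $A^0=0$, and for $i\ne j$
$$J_{ij}=\frac1N\sum_\mu\xi_i^\mu\xi_j^\mu,\qquad A^{t+1}_{ij}=\rho A^t_{ij}+\frac\beta Ns_i^ts_j^t .\tag{2}$$
Here $0<\rho<1$ and $\beta,\vartheta\ge0$. The plasticity strength is $k_A=\beta/(1-\rho)$. By a gauge transformation we take the target to be $\xi^1=(1,\dots,1)$. The cue has independent entries of mean $M^0\in[0,1]$ and is independent of the other patterns.

For $\vartheta=0$ this is the model of Ref. [8] at infinite gain and unit step size. Our upper bounds assume $\vartheta\ge\beta$, which is a fraction $1-\rho$ of $k_A$. This term compensates for the fact that $A^t$ does not yet contain $s^t$. It appears automatically if the synapses are updated before the neurons, since $A^{t+1}s^t=\rho A^ts^t+\beta(1-1/N)s^t$.

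Without such a term the network need not stop. With one pattern, $\vartheta=0$, $\beta(M^0-\rho)>1$ and large $N$, it alternates forever between the cue and the pattern.

Our object is the freezing time
$$T_N=\sup\{t\ge1:s^t\ne s^{t-1}\}.$$
We write $\hat\epsilon_t$ for the fraction of sites with $s^t_i\neq s_i^{t-1}$, and set
$$\delta_t=\beta\rho^{t-1},\qquad L=(1+\sqrt\alpha)^2,\qquad \ell(x)=x\ln(e/x),\qquad\langle x,y\rangle=x\cdot y/N .$$
The number $\log^*x$ counts the applications of $\ln$ needed to bring $x$ to at most $1$. Constants $c,C>0$ may depend on the parameters unless called absolute. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed parameters.

## III. DMFT Analysis

We first recall the effective process, then derive the properties we need, and finally compare it with the finite network. This section applies to all parameter values.

### A. Effective Single-Site Process

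With the self-coupling included, the equations of Ref. [8] read
$$\sigma^{t+1}=\operatorname{sign}h^t,\qquad h^t=m^t+\eta^t+\vartheta\sigma^t+\sum_{r<t}[\Lambda(t,r)+\mathcal K_A(t,r)]\sigma^r .\tag{3}$$
The sign $\sigma^0$ has mean $M^0$, and $\eta$ is an independent centered Gaussian process of covariance $\mathcal C$. The self-consistency conditions are
$$m^t=\mathbb E\sigma^t,\qquad Q(t,r)=\mathbb E\sigma^t\sigma^r,\qquad \mathcal K_A(t,r)=\beta\rho^{t-1-r}Q(t,r),$$
$$R=(I-G)^{-1},\qquad\mathcal C=\alpha RQR^{\mathsf T},\qquad\Lambda=\alpha(R-I).$$
The response $G(t,r)$ is the derivative of $\mathbb E\sigma^t$ under a shift of $\eta^r$, and vanishes for $r\ge t$. We define
$$\epsilon_t=\mathbb P(\sigma^t\ne\sigma^{t-1}),\qquad K_A(t)=\sum_{r<t}\mathcal K_A(t,r).$$
Let $\lambda_t$ be the least eigenvalue of $(Q(r,r'))_{r,r'\le t}$. It is nonincreasing in $t$, and $\lambda_t\le2\epsilon_t$.

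### B. Positivity and an Orthogonal Representation

**Lemma 1.** *Every finite sign history with $\sigma^0=1$ has positive probability, and $\lambda_t>0$. All entries of $m$, $Q$, $G$ and $\Lambda$ are nonnegative.*

*Proof.* We use induction on $t$. If $\lambda_t>0$, then $(\eta^0,\dots,\eta^t)$ has a positive density. Each history up to time $t+1$ corresponds to a translated orthant, so it has positive probability. If $p$ is the least of these probabilities, summing over histories gives $\mathbb E(\sum_r a_r\sigma^r)^2\ge p\sum_r a_r^2$. Thus $\lambda_{t+1}\ge p>0$.

If $m,Q,G\ge0$ up to time $t$, then so are $R=\sum_n G^n$, $\Lambda$, $\mathcal K_A$ and $\mathcal C$. The signs up to time $t+1$ are therefore nondecreasing in $(\sigma^0,\eta)$, which gives $G(t+1,r)\ge0$. Lowering every $m^r$ and the mean of $\sigma^0$ to zero produces a symmetric process, so $m^{t+1}\ge0$.

Finally, nondecreasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated [15]. Writing $\sigma^0$ as a nondecreasing function of an independent Gaussian variable, we get $Q(t+1,r)\ge m^{t+1}m^r\ge0$. ∎

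Let $\|\cdot\|$ denote the $L^2$ norm, and put $\mathcal S_t=\operatorname{span}(\sigma^0,\dots,\sigma^t)$. Let $e^0,e^1,\dots$ be the Gram–Schmidt basis of the $\sigma^t$, and set $\kappa_t=\operatorname{dist}(\sigma^t,\mathcal S_{t-1})\ge\sqrt{\lambda_t}$.

The lower-triangular matrix $H=\sqrt\alpha\,R\,(\mathbb E\sigma^te^j)_{t,j}$ satisfies $HH^{\mathsf T}=\mathcal C$. Hence $\eta^t=\sum_jH_{tj}g^j$ with independent standard Gaussians $g^j$. Gaussian integration by parts gives $\mathbb E\sigma^tg^j=(GH)_{tj}$. Put $w^j=g^j+\sqrt\alpha\,e^j$, and let $o^t=\sum_{r<t}\Lambda(t,r)\sigma^r$ be the Onsager field. Then
$$H_{tj}=\mathbb E\sigma^tw^j,\qquad H_{tt}=\sqrt\alpha\,\kappa_t,\qquad o^t+\alpha\sigma^t=\sqrt\alpha\sum_jH_{tj}e^j .\tag{4}$$
Let $\Pi$ project onto the closed span of the $g^j$. Bessel's inequality gives, for $x\in L^2$,
$$\Big[\sum_j(\mathbb Exw^j)^2\Big]^{1/2}\le\sqrt\alpha\,\|x\|+\|\Pi x\|\le\sqrt L\,\|x\|.\tag{5}$$
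Taking $x=\sigma^t$ and using Lemma 1, we obtain
$$\mathcal C(t,t)=\alpha\sum_{r,r'}R(t,r)R(t,r')Q(r,r')\le L,\qquad 0\le G(t,r)\le R(t,r)\le\sqrt{L/\alpha}.\tag{6}$$

**Lemma 2.** *Fix a history up to time $t+1$ with $\sigma^0=1$, and let $0<z\le1$. Consider the event that this history occurs with $|h^r|<z$ for all $r\le t$. On it, $\sum_{j\le t}(g^j)^2\le C(t+1)^5/\lambda_t$, and its probability is at least $z^{t+1}\exp[-C(t+1)^5/\lambda_t]$. Moreover, $\log^*(1/\lambda_t)\le t+C$.*

*Proof.* For a fixed history, $h^r-\eta^r$ is a number of size at most $C(t+1)$, by Eq. (6). Given $\sigma^0=1$, the event therefore confines $(\eta^0,\dots,\eta^t)$ to a cube of side $z$ on which $\sum_r(\eta^r)^2\le C(t+1)^3$.

Up to time $t$, the matrix $\mathcal C^{-1}=\alpha^{-1}(I-G)^{\mathsf T}Q^{-1}(I-G)$ has norm at most $C(t+1)^2/\lambda_t$, and $\det\mathcal C\le L^{t+1}$. The first two claims follow.

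Taking $z=1$ gives $\lambda_{t+1}\ge\exp[-C(t+1)^5/\lambda_t]$. For large $C$, the numbers $y_t=[C(t+1)^5/\lambda_t]^2$ then satisfy $y_{t+1}\le2^{10}y_te^{2\sqrt{y_t}}\le e^{y_t}$. ∎

### C. Comparison with the Finite Network

**Proposition 1.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $T=T(N)\le\ln\ln\ln N$ and $\prod_{t<T}\lambda_t\ge N^{-c_0}$. Then w.h.p. the empirical law of $(s_i^0,\dots,s_i^T)$ is within $N^{-1/200}$, in total variation, of the law of $(\sigma^0,\dots,\sigma^T)$.*

The proof is in Appendix A. In particular, $\hat\epsilon_t\to\epsilon_t$ in probability for each fixed $t$.

## IV. Results

### A. Main Statements

We use one standard estimate. A $P\times m$ matrix $Y$ of independent uniform signs satisfies
$$\|Y^{\mathsf T}Y-PI\|\le C\big[\sqrt{P(m+u)}+m+u\big]$$
with probability at least $1-2e^{-u}$, where $C$ is absolute [16]. Take $u=2m\ln(eN/m)$ and sum over sets of $m$ neurons. This gives an absolute constant $C_0$ such that w.h.p. the principal submatrices of $J$ obey
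$$\|J_{SS}\|^2\le C_0L\,\ell(|S|/N)\qquad\text{for all nonempty }S.\tag{7}$$

Put $C_\alpha=32C_0L$. We say that the **freezing condition** holds if $\vartheta\ge\beta>0$ and, for some $t\ge1$,
$$8t\epsilon_t<\rho^{t-1},\qquad x_t:=\frac{C_\alpha\,\ell(\epsilon_t)}{\delta_t^2}<\frac{\rho^8}{16}.\tag{8}$$

**Theorem 1.** *Let $\vartheta\ge\beta>0$. The freezing condition holds in each of the following cases.*

*(a) Strong plasticity: $\alpha,\rho,M^0$ are arbitrary, and $\beta\ge\beta_0(\alpha,\rho)$.*

*(b) Slow synaptic decay: $\alpha,\beta,M^0$ are arbitrary, $\vartheta>\alpha+\beta/2$, and $\rho\ge\rho_0(\alpha,\beta,\vartheta)$, where $\rho_0<1$.*

*(c) Small extensive load: $\rho$ is arbitrary, $\vartheta<M^0$, and $\alpha\le\alpha_0(\beta,\rho,\vartheta,M^0)$, where $\alpha_0>0$.*

*In cases (a) and (b), w.h.p. $T_N\le C\ln\ln N$ simultaneously for all $2^N$ initial states.*

Case (b) includes $\vartheta=\beta>2\alpha$. It also includes every $\beta>0$ when the Hebbian diagonal is retained, that is, when $\vartheta=\alpha+\beta$.

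**Theorem 2.** *Under the freezing condition, as $t\to\infty$,*
$$\ln\frac1{\epsilon_{t+1}}\sim\frac{[K_A(t)-K_A(t-1)]^2}{8\alpha\,\epsilon_t},\qquad \operatorname{Var}(\eta^t\mid\eta^0,\dots,\eta^{t-1})\sim4\alpha\,\epsilon_t .\tag{9}$$
*Moreover, $\log^*(1/\epsilon_t)=t+O(1)$.*

**Theorem 3.** *For all parameter values, $T_N\ge\log^*N-C$ w.h.p. Under the freezing condition, w.h.p.*
$$|T_N-\log^*N|\le C,$$
*and the empirical law of the infinite trajectories $(s_i^t)_{t\ge0}$ is within $N^{-c}$, in total variation, of the law of $(\sigma^t)_{t\ge0}$.*

Under the freezing condition, the overlap therefore satisfies $\sup_t|\langle s^t,\xi^1\rangle-m^t|\le2N^{-c}$ w.h.p., and its limits $t\to\infty$ and $N\to\infty$ commute.

### B. Stability Gained from Plasticity

Put $v^t=s^t-s^{t-1}$, $a^t=A^ts^t$ and $\beta'=\beta(1-1/N)$. Equation (2) gives $a^t=\rho a^{t-1}+\beta's^{t-1}+A^tv^t$. Since $s_i^th_i^{t-1}=|h_i^{t-1}|$, we obtain the exact identity
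$$s_i^th_i^t=|h_i^{t-1}|+s_i^t(Jv^t+A^tv^t)_i+(\vartheta-\beta')|v_i^t|+\big[\beta'-(1-\rho)s_i^ta_i^{t-1}\big].\tag{10}$$
The plastic couplings obey $|A^t_{ij}|\le k_A(1-\rho^t)/N\le\beta t/N$. Consequently $|(A^tv^t)_i|\le2\beta t\hat\epsilon_t$, and the bracket is at least $\beta'\rho^{t-1}$ for every history. This positive term is what stops the network.

**Lemma 3.** *Assume $\vartheta\ge\beta>0$, $N\ge4$ and Eq. (7). Define $\hat x_t$ from $\hat\epsilon_t$ as in Eq. (8). If $\hat\epsilon_{t_0}$ satisfies Eq. (8), then for all $t\ge t_0$*
$$\hat\epsilon_{t+1}\le\hat x_t\hat\epsilon_t,\qquad \hat x_{t+1}\le\hat x_t^{3/2}.\tag{11}$$

*Proof.* Suppose Eq. (8) holds for $\hat\epsilon_t$. By Eq. (10), a neuron that flips at time $t+1$ has $|(Jv^t)_i|\ge\delta_t/2$. This settles the case $v^t=0$.

Otherwise, let $V_t$ be the support of $v^t$, and choose $V\subset V_{t+1}$ of size $\min(|V_t|,|V_{t+1}|)$. Applying Eq. (7) to $S=V\cup V_t$ gives
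$$|V|\,\delta_t^2/4\le2C_0L\,\ell(\hat\epsilon_t)\cdot4|V_t| .$$
Thus $|V|\le\hat x_t|V_t|<|V_t|$, so $V=V_{t+1}$. This proves the first inequality.

On $[0,1]$ the function $\ell$ is increasing, $\ell(xy)\le\ell(x)\ell(y)$, and $\ell(x)\le2x^{3/4}$. Hence $\hat x_{t+1}\le2\hat x_t^{7/4}/\rho^2\le\hat x_t^{3/2}$. Also $(t+1)\hat\epsilon_{t+1}\le\rho t\hat\epsilon_t$, so Eq. (8) holds at time $t+1$. ∎

A flip fraction below $1/N$ is zero. When $\hat x_{t_0}>0$, the lemma therefore gives
$$T_N\le t_0+C\ln\Big(2+\frac{\ln N}{\ln(1/\hat x_{t_0})}\Big),\tag{12}$$
and $T_N\le t_0$ otherwise.

The inequalities in Eq. (8) are strict, so Proposition 1 transfers Eq. (11) to the DMFT. Under the freezing condition we conclude that
$$\epsilon_t/\epsilon_{t-1}\le\exp[-c(3/2)^t]\qquad\text{for large }t.\tag{13}$$

### C. Verification of the Freezing Condition

We prove Theorem 1 by bounding the number of flips. Define
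$$F(t,r)=1-\langle s^t,s^r\rangle^2,\qquad\mathcal D_t=\beta\sum_{r<t}\rho^{t-1-r}F(t,r),\qquad\mathcal E_t=\langle s^t,Js^t\rangle .$$
The eigenvalues of $J+A^t+\vartheta I$ are at least $b=\vartheta-\alpha-k_A/N$. Because $\langle v^{t+1},h^t\rangle\ge0$, the quadratic form $\langle s,(J+A^t+\vartheta I)s\rangle$ changes by at least $4b\hat\epsilon_{t+1}$ from $s^t$ to $s^{t+1}$. Written out, this says
$$\mathcal D_{t+1}\le\rho\mathcal D_t+\beta F(t+1,t)+\rho(\mathcal E_{t+1}-\mathcal E_t-4b\hat\epsilon_{t+1}).$$
The sum $\sum_{r=1}^t\rho^{t-r}(\mathcal E_r-\mathcal E_{r-1})$ equals $\mathcal E_t$ minus a convex combination of earlier values. Iterating from $\mathcal D_0=0$ therefore yields
$$\mathcal D_t\le2\rho\|J\|+\sum_{r=1}^t\rho^{t-r}[\beta F(r,r-1)-4\rho b\hat\epsilon_r].$$

Now $F=4d(1-d)$, where $d\le1/2$ is the normalized Hamming distance up to a global sign. This function of $d$ is increasing and concave, so $F$ satisfies the triangle inequality. Hence
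$$(1+\rho)\mathcal D_t\ge\beta\sum_{r=1}^t\rho^{t-r}[F(t,r-1)+F(t,r)]\ge\beta\sum_{r=1}^t\rho^{t-r}F(r,r-1).$$
Combining the last two displays with $F(r,r-1)\le4\hat\epsilon_r$ and Eq. (7), we find
$$\Big(b-\frac\beta{1+\rho}\Big)\sum_{r=1}^t\rho^{t-r}\hat\epsilon_r\le\tfrac12\sqrt{C_0L}.\tag{14}$$
This holds for every initial state. By Proposition 1 it also holds for $\epsilon_r$, with $b=\vartheta-\alpha$.

In case (a), take $t=1$. As $\beta\to\infty$, the first flip fraction tends to zero uniformly in $\vartheta\ge\beta$, which gives Eq. (8).

In case (b), let $\mu=\vartheta-\alpha-\beta/2$. Choose $t_1\le t_2$ such that
$$32C_\alpha\,\ell(1/t_1)<\beta^2,\qquad\sum_{r=t_1}^{t_2}\frac1{16r}>\frac{2\sqrt{C_0L}}\mu .$$
For $\rho$ near $1$ and large $N$, we have $\rho^{2t_2+6}\ge1/2$, and the prefactor in Eq. (14) exceeds $\mu/2$. The flip fractions up to time $t_2$ then sum to at most $2\sqrt{C_0L}/\mu$. At some $r\in[t_1,t_2]$ the flip fraction is thus below $1/(16r)$, and Eq. (8) holds there.

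Both arguments apply to the DMFT and to the network with any initial state. Equation (12) then gives the bound $C\ln\ln N$.

In case (c), let $\alpha\to0$. Since $h^0=M^0+\vartheta\sigma^0+\sqrt\alpha\,g^0$ and $M^0>\vartheta$, we have $\mathbb P(\sigma^1=1)\to1$ and $G(1,0)\to0$. Then $h^1\to1+\vartheta+\beta M^0\sigma^0\ge1$ in probability. So $\epsilon_2\to0$ while $C_\alpha$ stays bounded, and Eq. (8) holds at $t=2$. ∎

### D. Relaxation Law

To prove Theorem 2, we must rule out that late flips are nearly determined by the earlier history. If they were, the Onsager term could be large on rare histories. The following bound is proved in Appendix B.

**Proposition 2.** *Under the freezing condition, $\lambda_t\ge c\,\epsilon_t$ for all $t\ge1$.*

In this subsection, $v^t=\sigma^t-\sigma^{t-1}$, so that $\|v^t\|^2=4\epsilon_t$. By Eq. (13) and Proposition 2, the ratio $\epsilon_t/\lambda_{t-1}$ decays faster than any exponential. By Cauchy–Schwarz, every $x\in\mathcal S_{t-1}$ satisfies
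$$\|x\|_\infty\le\sqrt{t/\lambda_{t-1}}\;\|x\|.\tag{15}$$

*Noise increment.* For a unit vector $x\in\mathcal S_{t-1}$, Eq. (15) gives $|\mathbb Exv^t|\le2\epsilon_t\sqrt{t/\lambda_{t-1}}=o(\sqrt{\epsilon_t})$. Hence $\kappa_t^2\sim4\epsilon_t$ and $H_{tt}^2\sim4\alpha\epsilon_t$. This is the second relation in Eq. (9).

Hölder's inequality gives $\|\Pi v^t\|\le C\epsilon_t^{3/4}$. By Eq. (5), the full variance of $\eta^t-\eta^{t-1}$ is then also asymptotic to $4\alpha\epsilon_t$.

*Other increments.* By Eqs. (4) and (5), the variable $o^t-o^{t-1}\in\mathcal S_{t-1}$ has norm $O(\sqrt{\epsilon_t})$. By Eq. (15) it is $o(\delta_t)$ on every history. Also $|m^t-m^{t-1}|\le2\epsilon_t$ and $|Q(t,r)-Q(t-1,r)|\le2\epsilon_t$. The latter bound gives
$$d_t:=\beta-(1-\rho)K_A(t-1)=K_A(t)-K_A(t-1)+O(t\epsilon_t),$$
and $Q\le1$ gives $d_t\ge\delta_t$. Repeating the derivation of Eq. (10), and using $Q\ge0$, we obtain
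$$\sigma^th^t\ge|h^{t-1}|+\sigma^t(\eta^t-\eta^{t-1})+d_t+o(\delta_t).\tag{16}$$
The error is uniform over histories, and equality holds when $\sigma^0=\dots=\sigma^t$.

*Upper bound.* A flip at time $t+1$ requires $|\eta^t-\eta^{t-1}|\ge(1-o(1))d_t$. Therefore
$$\epsilon_{t+1}\le2\exp[-(1-o(1))d_t^2/(8\alpha\epsilon_t)].$$

*Lower bound.* Consider the event that $\sigma^0=\dots=\sigma^t=1$ and $h^r<\delta_t/t$ for all $r<t$. By Lemma 2, its probability is at least
$$\exp[-Ct^5/\lambda_{t-1}]=\exp[-o(d_t^2/\epsilon_t)].$$
On this event, Lemma 2 and Cauchy–Schwarz give
$$|\eta^t-\eta^{t-1}-H_{tt}g^t|\le C\sqrt{\epsilon_tt^5/\lambda_{t-1}}=o(\delta_t).$$
By the equality case of Eq. (16), a flip then occurs whenever $H_{tt}g^t<-(1+o(1))d_t$. Since $g^t$ is independent of the event, the Gaussian tail gives the matching lower bound. This proves Eq. (9).

Finally, Eqs. (9) and (13) imply, for large $t$,
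$$1/\epsilon_{t+1}\ge\exp(\epsilon_t^{-1/2}).\tag{17}$$
Thus $y_t=\epsilon_t^{-1/4}$ eventually satisfies $y_{t+1}\ge e^{y_t}$, and $\log^*(1/\epsilon_t)\ge t-C$. Lemma 2 gives the reverse bound. ∎

### E. Freezing Time of the Finite Network

We now prove Theorem 3. By Lemma 2, we can choose $T=\log^*N-C$ with $\lambda_T\ge1/\ln N$. Proposition 1 applies and gives $\hat\epsilon_T\ge\lambda_T/2-N^{-1/200}>0$ w.h.p. This proves the lower bound for all parameters.

Assume the freezing condition, and let $T$ be the first time at which $\epsilon_T\le N^{-c_0/2}$. Theorem 2 gives $T\le\log^*N+C$. Since $\epsilon_{T-1}>N^{-c_0/2}$, Eq. (17) gives $\epsilon_t\ge(\ln N)^{-2}$ for all $t\le T-2$ and large $N$. By Proposition 2,
$$\prod_{t<T}\lambda_t\ge N^{-c_0/2-o(1)}.$$
Proposition 1 therefore applies, and w.h.p. $\hat\epsilon_T\le N^{-c}$.

The network then satisfies Eq. (8) at time $T$, with $\hat x_T\le N^{-c/2}$. Equation (12) gives $T_N\le T+C$.

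By Eq. (11), at most a fraction $\hat\epsilon_T$ of the neurons flips after time $T$. The corresponding probability in the DMFT is at most $\epsilon_T$. Hence the bound of Proposition 1 extends to infinite trajectories, with error $N^{-c}$. ∎

### F. The Imprinted State

The theorems also identify the final state in the cue-imprinting regime of Ref. [8]. Let $\Phi$ be the standard normal distribution function.

**Corollary.** *Fix $\alpha$, $\rho$ and $0<M^0<1$, and take $\vartheta=\beta$. For large $\beta$, the final overlap of the network converges in probability to $m^\infty=\lim_tm^t$. As $\beta\to\infty$,*
$$m^\infty-M^0\sim(1-M^0)\,\Phi\Big(-\frac{\beta-M^0}{\sqrt\alpha}\Big).$$

*Proof.* The convergence follows from Theorems 1 and 3. Put $p_\pm=\Phi(-(\beta\pm M^0)/\sqrt\alpha)$, so that $p_+=o(p_-)$. The first step gives
$$m^1-M^0=(1-M^0)p_--(1+M^0)p_+\sim2\epsilon_1.$$
By Eq. (11) for the DMFT, $|m^\infty-m^1|\le4x_1\epsilon_1=o(\epsilon_1)$. ∎

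At every load, the imprinted state is therefore permanently closer to the memory than the cue was, by an amount that is Gaussian-small in $\beta$.

## V. Summary and Discussion

Under the freezing condition, a binary Hopfield network with plasticity stops after $\log^*N+O(1)$ steps, and the DMFT describes its whole trajectory. No choice of fixed parameters in Eqs. (1) and (2) stops it sooner by more than a constant.

The limiting feedback enters the fixed-point equation, whereas the relaxation law depends on the increment $K_A(t)-K_A(t-1)$. Replacing plasticity by a static self-coupling discards this increment.

The conditional variance in Eq. (9) is the Schur complement used in the sequential solver of Ref. [8]. Its tower decay shows that, in the regime studied here, the near-singularity of the noise covariance is a property of the exact solution and would persist with unlimited sampling.

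The results are asymptotic, and we have not optimized the thresholds in Theorem 1. The upper bounds do not cover $\vartheta<\beta$. Finite gain and step sizes below one, which are used in the simulations of Ref. [8], are not treated. It also remains open whether the freezing condition fails at small $k_A$. Such a failure would mark a dynamical transition, because Eq. (8) can fail at all times only if $\epsilon_t\ge c\rho^{2t}/t$.

## Appendix A: Averaging over the Binary Patterns

We prove Proposition 1. A direct coupling of trajectories loses a power of the error at each sign update. We avoid this by running a noisy dynamics that is told the correct sign at the few sites where the noise matters, and then summing over everything it could be told.

We use $\langle x,y\rangle=x\cdot y/N$ and $|x|=\langle x,x\rangle^{1/2}$ also for vectors indexed by patterns. Hats denote empirical quantities. Let $X_{i\mu}=\xi_i^\mu/\sqrt N$ for $\mu\ge2$. Then $h^t=XX^{\mathsf T}s^t+\chi^t$, where
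$$\chi_i^t=\hat m^t+(\vartheta-\alpha+O(1/N))s_i^t+\sum_{r<t}\beta\rho^{t-1-r}\hat Q(t,r)s_i^r .$$
By Eq. (4), the DMFT field is $\sum_jH_{tj}w^j$ plus the mean-field version of $\chi^t$.

### 1. Auxiliary dynamics

Put $n=\lceil N^{0.95}\rceil$. A *hint* consists of a set $B$ of at most $N^{0.91}$ columns and a list of $nT$ signs. There are $e^{O(nT)}$ hints. Given a hint, split $X$ into its columns $X_B$ and the remaining columns $W$.

Let $\nu^t,\nu'^t$ be noise vectors whose entries are $N^{-0.1}$ times independent variables of density $\varphi(x)=1/(\pi\cosh x)$. Starting from the cue, the auxiliary run computes
$$u^t=W^{\mathsf T}s^t+\nu^t,\qquad y^t=Wu^t+\nu'^t,\qquad\tilde h^t=y^t+X_BX_B^{\mathsf T}s^t+\chi^t .$$
It halts before computing $y^t$ if $\|u^t\|_\infty>N^{0.05}$.

Call site $i$ *ambiguous* if $|\tilde h_i^t|\le N^{-0.09}$. The run sets $s^{t+1}=\operatorname{sign}\tilde h^t$, except that it reads the signs at the first $n$ ambiguous sites from the hint. It *fails* at step $t<T$ if it has not halted and one of the following holds:

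- more than $n$ sites are ambiguous;
- the empirical law of histories up to time $t+1$ is more than $N^{-1/200}$ from the DMFT law.

Consider the true trajectory, and let $B$ consist of the columns with $|(X^{\mathsf T}s^t)_\mu|>N^{0.05}/2$ for some $t<T$. Since $\|X\|\le C$ w.h.p., we have $|B|\le CTN^{0.9}$.

This set is independent of the noise. By Bernstein's inequality, w.h.p. all entries of $\nu^t$, $\nu'^t$ and $W\nu^t$ are at most $N^{-0.1}\ln^2N$ in size. With the true signs as its hint, the run then reproduces the true trajectory without halting, unless it fails.

It therefore suffices to show that w.h.p. no hint leads to failure.

### 2. Replacement by Gaussian patterns

Fix a hint, and condition on $s^0$ and $X_B$. The states are functions of the record $(u^r,y^r)_{r\le t}$. Given $W$, the density of an unhalted record is a constant times
$$\prod_{r,\mu}\varphi\big(N^{0.1}(u^r-W^{\mathsf T}s^r)_\mu\big)\prod_{r,i}\varphi\big(N^{0.1}(y^r-Wu^r)_i\big).$$
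Regard this as a function $p(x)$ of one entry $x=\sqrt NW_{i\mu}$, which occurs in at most $2T$ factors. Since $|\varphi^{(k)}|\le2^k\varphi$ for $k\le4$, we have $|p^{(k)}|\le b^kp$ with $b=4TN^{-0.35}$. In particular, $p(x)\le e^{b|x|}p(0)$.

A uniform sign and a standard Gaussian share their first three moments. By Taylor's formula, the two averages of $p$ have ratio $1+O(b^4)$. Replacing all entries in turn changes the averaged density by a factor of at most $\exp(CN^2b^4)\le e^n$, uniformly in the record.

It now suffices to prove that, for Gaussian $W$ and each fixed hint, failure has probability at most $\exp(-n\sqrt{\ln N})$.

### 3. Gaussian conditioning

Let $\hat e^t$ and $f^t$ be the Gram–Schmidt bases of the $s^t$ and the $u^t$, with spans $\hat{\mathcal S}_t$ and $\mathcal U_t$ up to time $t$. After adaptively chosen products with $W$ and $W^{\mathsf T}$ are revealed, the block of $W$ orthogonal to all previous queries remains an independent Gaussian block [11,12]. Completing the projected Gaussian vectors with independent randomness gives
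$$W^{\mathsf T}\hat e^t\in g'^t+\mathcal U_{t-1},\qquad \hat w^t:=Wf^t=g^t+\sum_{r\le t}\hat D_{tr}s^r .\tag{A1}$$
Each of the vectors $g'^0,g^0,g'^1,g^1,\dots$ is standard Gaussian given $s^0$, $X_B$, all the noise, and everything computed before it. If the run halts or a basis degenerates, we continue this sequence with independent Gaussians.

Writing $u^t=\sum_{j\le t}\hat H_{tj}f^j$, we have
$$\tilde h^t=\sum_{j\le t}\hat H_{tj}\hat w^j+\chi^t+X_BX_B^{\mathsf T}s^t+\nu'^t .\tag{A2}$$

Put $\delta=N^{-0.02}$. The following three statements hold outside an event of probability at most $\exp(-n\sqrt{\ln N})$.

**(i) Norms and inner products.** We have $\|W\|\le C$, $|g'^t|\le C$ and $\|\nu^t\|_1\le CN^{0.9}$. For $r\le t$,
$$|\langle g^t,s^r\rangle|\le\delta,\qquad|\langle g'^r,\nu^t\rangle|\le\delta|\nu^t|,\qquad\operatorname{dist}(g'^t,\mathcal U_{t-1})=\sqrt\alpha+O(\delta).$$
By standard Gaussian and exponential tail bounds, these fail with probability at most $\exp(-cN^{0.96})$.

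**(ii) A uniform law of large numbers.** The rows
$$Z_i=\big(s_i^0,(g_i^t)_t,(\xi_i^\mu)_{\mu\in B},(\nu_i'^t)_t\big)$$
are independent and identically distributed, in dimension at most $2N^{0.91}$. Every intersection of at most $T+2$ half-spaces has empirical measure within $\delta$ of its probability.

Indeed, the Vapnik–Chervonenkis inequality [17] bounds the failure probability by $8\mathsf S\,e^{-N\delta^2/32}$. Here $\mathsf S\le\exp(CTN^{0.91}\ln N)$ is the largest number of subsets that such intersections cut from $N$ points.

Let $Y$ be any linear form in the $g$ and $\xi$ coordinates with a unit coefficient vector. By the usual operator-norm bound [16], all such forms have empirical second moment at most $C$, except with probability $e^{-cN}$. Let $E$ be an intersection of at most $T+1$ half-spaces. Integrate the measures of $E\cap\{\pm Y>x\}$ up to $x=\delta^{-1/2}$, and bound the remainder by the second moment. This shows that the empirical mean of $Y\mathbf 1_E$ is within $C\sqrt\delta$ of its expectation.

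**(iii) Few ambiguous sites.** Whenever $\hat H_{tt}\ge N^{-0.01}$, at most $n$ sites are ambiguous at step $t$.

To see this, condition on everything before $g^t$. By Eqs. (A1) and (A2), $\tilde h_i^t$ is the sum of $\hat H_{tt}g_i^t$, a known number $z_i$, and a term depending on $i$ only through its history. There are at most $2^T$ histories. If more than $n$ sites are ambiguous, then $m=\lceil n/2^T\rceil$ of the independent numbers $\hat H_{tt}g^t_i+z_i$ lie in one interval of length $2N^{-0.09}$. This has probability at most
$$\binom Nm(2N^{-0.08})^{m-1}\le N^{-0.02m},$$
which is small enough because $2^T\le\ln\ln N$.

### 4. Propagation of errors

Assume (i)–(iii), and consider steps at which the run has not halted. Define the DMFT coefficients $D$ by $\sqrt\alpha\,e^t=\sum_rD_{tr}\sigma^r$. Let $E_t\ge N^{-0.01}$ bound the deviations of the following quantities from their DMFT values:

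- the empirical law of histories up to time $t$, in total variation;
- $\langle s^r,g^j\rangle$ for $j<r\le t$;
- $|X_B^{\mathsf T}s^r|$ for $r\le t$, whose DMFT value is zero;
- $\hat H_{rj}$ and $\hat D_{rj}$ for $r<t$.

By (ii), we may take $E_0=CN^{-0.01}$.

Write $\lesssim$ for an inequality up to an absolute power of $\ln N/\lambda_t$. Such a factor absorbs $2^T$ and all parameter-dependent constants. We show that $E_{t+1}\lesssim E_t$, provided that $E_t$ is smaller than a fixed power of $\lambda_t/\ln N$. Under this proviso, the Gram matrices of $s^0,\dots,s^t$ and of $u^0,\dots,u^{t-1}$ are close to $Q$ and $\mathcal C$. Their inverses thus have norm $\lesssim1$.

*The noise is small.* For $r\le t$, Eq. (A1) gives $W^{\mathsf T}s^r=\gamma+\omega$, with $\gamma=\sum_{j\le r}\langle s^r,\hat e^j\rangle g'^j$ and $\omega\in\mathcal U_{r-1}$. By (i), $|\omega|\lesssim1$. Expanding $\omega$ in the $u^j$ then gives $\|\omega\|_\infty\lesssim N^{0.05}$. Hence
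$$|\nu^r|^2=\langle\nu^r,u^r-\omega\rangle-\langle\nu^r,\gamma\rangle\lesssim N^{-0.05}+\delta|\nu^r|,$$
so $|\nu^r|\lesssim\delta$.

*The new coefficients are accurate.* For $r,j\le t$,
$$\hat H_{rj}=\langle u^r,f^j\rangle=\langle s^r,\hat w^j\rangle+\langle\nu^r,f^j\rangle .\tag{A3}$$
For $r=t>j$, comparison with Eq. (4) gives $|\hat H_{tj}-H_{tj}|\lesssim E_t$.

Next write $s^t=\hat\kappa_t\hat e^t+\sum_{r<t}a_rs^r$, where $|a_r|\lesssim1$ and $|\hat\kappa_t-\kappa_t|\lesssim E_t$. Then
$$u^t\in\hat\kappa_tg'^t+\nu^t-\sum_{r<t}a_r\nu^r+\mathcal U_{t-1}.$$
Since $\hat H_{tt}=\operatorname{dist}(u^t,\mathcal U_{t-1})$, statement (i) gives $|\hat H_{tt}-H_{tt}|\lesssim E_t$.

Finally, Eq. (A3) with $j=t$ gives
$$\Big|\sum_q\hat D_{tq}\hat Q(q,r)-\hat H_{tt}\mathbf 1_{r=t}\Big|\lesssim\delta\qquad(r\le t).$$
The DMFT coefficients solve the corresponding system exactly. Inverting $\hat Q$ gives $|\hat D_{tq}-D_{tq}|\lesssim E_t$.

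*The new signs have the right law.* Hold the empirical coefficients in Eq. (A2) fixed, including $X_B^{\mathsf T}s^r$. That equation then defines a scalar recursion mapping a row $Z$ to a history $\hat\sigma(Z)$. The preimage of each history is an intersection of at most $T+1$ half-spaces.

Site $i$ has history $\hat\sigma(Z_i)$ unless it is one of the at most $nT$ hinted sites. By (ii) and Cauchy–Schwarz, we may replace the history frequencies and the averages of $s_i^{t+1}Y(Z_i)$ by expectations over a fresh row, with error $\lesssim N^{-0.01}$.

For a fresh row, drive the DMFT trajectory $\sigma$ with the same cue and the same $g$. As long as $\hat\sigma$ and $\sigma$ agree, their fields at step $r\le t$ are $\hat H_{rr}g^r+\hat z$ and $H_{rr}g^r+z$. Here $z$, $\hat z$ and the event of agreement are independent of $g^r$. Restricted to that event, $\mathbb E|z|\lesssim1$ and $\mathbb E|z-\hat z|\lesssim E_t$.

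The trajectories first separate at step $r$ only if $-g^r$ lies between $z/H_{rr}$ and $\hat z/\hat H_{rr}$. The total probability of separation is therefore $\lesssim E_t$. Each $Y$ is subgaussian, so also $\mathbb E|(\hat\sigma^{t+1}-\sigma^{t+1})Y|\lesssim E_t$.

Taking $Y=g^j$ controls $\langle s^{t+1},g^j\rangle$. Taking the supremum over forms in the $\xi$ coordinates, which are independent of $\sigma$, controls $|X_B^{\mathsf T}s^{t+1}|$. This proves $E_{t+1}\lesssim E_t$.

Multiplying over $t$ gives $E_T\le N^{-0.01+C'c_0+o(1)}$ with $C'$ absolute. For small $c_0$, the proviso holds at every step, $E_T\le N^{-1/200}$, and $\hat H_{tt}\ge N^{-0.01}$. Together with (iii), this excludes failure. ∎

## Appendix B: Nondegeneracy at Long Times

We prove Proposition 2. Put $v^0=\sigma^0$ and $v^t=\sigma^t-\sigma^{t-1}$. The aim is to exclude any linear relation among these variables, including an infinite one.

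By Eqs. (13) and (5), $\sigma^t$ is almost surely eventually constant, and $\eta^t$ converges almost surely and in $L^2$. The limits satisfy
$$\eta^\infty=\sum_j\mathbb E[\sigma^\infty w^j]\,g^j.\tag{B1}$$
For some $t_1$, we have $Q(r,r')\ge1/2$ whenever $r,r'\ge t_1$. Equation (6) and positivity then bound $\sum_rR(t,r)$ uniformly in $t$. Hence, on every history,
$$|h^t-\eta^t|\le C\qquad\text{for all }t.\tag{B2}$$

**Step 1: the increments are almost orthogonal.** Put $\bar v^t=v^t/\|v^t\|$ and $\epsilon_0=1$. For $r<t$ we have $|\mathbb E\bar v^r\bar v^t|^2\le\epsilon_t/\epsilon_r$. By Eq. (13), these numbers are summable over all pairs.

Thus $\Psi a=\sum_ta_t\bar v^t$ defines a bounded operator on square-summable sequences, and $\Psi^*\Psi-I$ is Hilbert–Schmidt. By the Fredholm alternative, $\Psi$ is bounded below on the orthogonal complement of its kernel. Its range is therefore the closed span $\mathcal S$ of the $\sigma^t$.

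Since $\|\Pi\bar v^t\|^2\le C\sqrt{\epsilon_t}$ is summable, $\Pi\Psi$ is Hilbert–Schmidt. It follows that $\Pi$ is compact on $\mathcal S$.

**Step 2: $\sigma^\infty$ lies in no $\mathcal S_n$.** Suppose $\sigma^\infty=\sum_{r\le n}a_r\sigma^r$. By Lemma 1, the square of this sum equals $1$ on every history with $\sigma^0=1$. This forces $a_ra_{r'}=0$ for $r\ne r'$, so $\sigma^\infty=\pm\sigma^r$ for some $r$. The minus sign is excluded by $Q\ge0$.

Equation (B1) now gives $\eta^\infty=\eta^r$. Since $H_{rr}>0$, the event $\{\sigma^r=1,\ \eta^r<-C\}$ has positive probability. On it, Eq. (B2) gives $\sigma^\infty=-1$, a contradiction.

**Step 3: $\eta^\infty$ involves infinitely many $g^j$.** Suppose not. Then for every large $n$ we have $\mathbb E\sigma^\infty w^j=0$ for all $j>n$. Let $x_n$ be the component of $\sigma^\infty$ orthogonal to $\mathcal S_n$.

Because $\mathcal S_n\perp w^j$ for $j>n$, we get $\sqrt\alpha\,\mathbb Ex_ne^j=-\mathbb Ex_ng^j$ for those $j$. Thus $\sqrt\alpha\,\|x_n\|\le\|\Pi x_n\|$. By compactness, the norm of $\Pi$ on $\mathcal S\ominus\mathcal S_n$ tends to zero. So $x_n=0$ for large $n$, contradicting Step 2.

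**Step 4: $\Psi$ is injective.** Suppose $\sum_{r\ge0}a_rv^r=0$ in $L^2$, and fix $t$. For each $t\le r\le\infty$, the variable $\eta^r$ has a nonzero component in the closed span of $g^t,g^{t+1},\dots$. Countably many closed hyperplanes cannot cover that space. It therefore contains a standard Gaussian $Z$ such that
$$z_r=\mathbb EZ\eta^r\ne0\qquad\text{for all }t\le r\le\infty.$$
Since $z_r\to z_\infty$, these numbers are bounded away from zero, and their signs are eventually constant.

The sequence $\eta^r-z_rZ$ is almost surely bounded and independent of $Z$. Together with $\sigma^0$, it determines the history up to time $t$. By Eq. (B2), a sufficiently large $|Z|$ forces $\sigma^{r+1}=\operatorname{sign}(z_rZ)$ for all $r\ge t$. Thus every history up to time $t$ with $\sigma^0=1$ has two opposite, eventually constant continuations of positive probability.

The assumed relation holds on both continuations, where it is a finite sum. Averaging the two gives
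$$\sum_{r=0}^t(a_r-a_{r+1})\sigma^r=0$$
on every such history. As $t$ is arbitrary, all the $a_r$ are equal. The relation then reads $a_0\sigma^\infty=0$, so they all vanish.

By Steps 1 and 4, $\Psi$ is bounded below. Given $b_0,\dots,b_t$, put $a_r=\sum_{q=r}^tb_q$. Then
$$\Big\|\sum_{r\le t}b_r\sigma^r\Big\|^2=\Big\|\sum_{r\le t}a_rv^r\Big\|^2\ge c\min_{r\le t}\epsilon_r\sum_ra_r^2\ge\frac c4\min_{r\le t}\epsilon_r\sum_rb_r^2 .$$
For large $t$ the minimum is $\epsilon_t$. Lemma 1 covers the finitely many remaining times. ∎

## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] J. Komlós and R. Paturi, Neural Networks **1**, 239 (1988).

[3] E. Gardner, B. Derrida, and P. Mottishaw, J. Physique **48**, 741 (1987).

[4] T. Tanaka and M. Yamada, Neural Comput. **5**, 463 (1993).

[5] D. W. Dong and J. J. Hopfield, Network **3**, 267 (1992).

[6] D. G. Clark and L. F. Abbott, Phys. Rev. X **14**, 021001 (2024).

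[7] M. Del Gaudio, F. Ghimenti, and S. Ganguli, *Short-term plasticity recalls forgotten memories through a trampoline mechanism*, arXiv:2511.22848.

[8] Y. Hara and Y. Kabashima, *DMFT analysis of Hopfield network with plasticity*, arXiv:2605.22254.

[9] Y. Dandi, D. Gamarnik, F. Pernice, and L. Zdeborová, *Sequential dynamics in Ising spin glasses*, arXiv:2506.09877.

[10] Q. Han, *Entrywise dynamics and universality of general first order methods*, arXiv:2406.19061.

[11] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[12] M. Bayati and A. Montanari, IEEE Trans. Inf. Theory **57**, 764 (2011).

[13] A. Dembo, E. Lubetzky, and O. Zeitouni, *Universality for Langevin-like spin glass dynamics*, arXiv:1911.08001.

[14] A. Braunstein and R. Zecchina, Phys. Rev. Lett. **96**, 030201 (2006).

[15] L. D. Pitt, Ann. Probab. **10**, 496 (1982).

[16] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Theorem 4.6.1 and its proof.

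[17] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition* (Springer, 1996), Theorem 12.5.
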